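# Revising and tracking in the presence of noise: tight bounds for low-bandwidth local learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is local if each of its synapses reads at most $r$ variables and the synapses interact only through aggregates, such as weighted sums. We determine, up to a factor depending only on $r$, how many mistakes such a learner must make to revise or track an arbitrary Boolean theory with given budgets of edits and false labels. The characterization holds when the number of variables is large compared with the theory, the number of edits, the bandwidth of the aggregates and the mistake bound. One multiplicative rule attains it, and the lower bound is unconditional.

## 1 Introduction

In learning from examples, a learner predicts the label of each instance and is then told the answer. It may begin with a theory that is nearly right, the target may change, and some answers may be false. This paper asks what these circumstances cost a learner that is built like a neuron. The question joins three issues: biological plausibility, revision and tracking, and noise.

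The standard example of a biologically plausible learner is Littlestone's Winnow [8]. It is *attribute efficient*: its mistake bound grows only logarithmically with the number $n$ of variables. It is also *local*: a synapse changes according to its own input and a common feedback signal, and the synapses interact through a single sum. Valiant [16] introduced projection learning, with projective DNFs as the main example, to reach richer classes by similar means.

In *theory revision* the target is a few syntactic edits away from a given theory. In *tracking* the edits continue during learning. Auer and Warmuth [1] tracked disjunctions with a version of Winnow, and Sloan, Szörényi and Turán [14] revised projective DNFs. Sloan and Szörényi [13] added noise. They revise a $k$-projective DNF at distance $e$, with $F$ false labels, in $O((F(e+F)k\log n)^2)$ mistakes. They also ask how revision and tracking are related.

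In the bounds of [1, 13], the number of false labels is multiplied by the number of things to be learned. For disjunctions of $e$ variables Winnow makes $O(e\log n+eF)$ mistakes, whereas Weighted Majority over all such disjunctions [9] makes $O(e\log n+F)$. It is natural to ask whether a better local rule would avoid the product and, more generally, what the best local rule can do for a given theory.

We answer this for learners whose synapses read at most $r$ variables each and whose aggregates carry at most $b$ bits per trial. Memory and computation are unlimited. To each theory, edit budget and noise budget we assign a number $\Lambda$, the value of an explicit convex program. Theorem 1 states that the optimal mistake bound is $\Theta(\Lambda)$, with constants depending only on $r$, once $n$ is large compared with the other parameters. When the whole theory may change, the bandwidth, the number of edits and $\Lambda$ may all be as large as $n^c$ for $r=1$, and $\exp(c\sqrt{\ln n})$ for general $r$. When only $e$ of its $s$ leaves may change, there are additional conditions, including $(s+1)^e<n$ if the learner does not know which leaves these are.

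Within this range we obtain the following.

- For disjunctions of $e$ literals with $Z$ edits, the optimum is $\Theta(Z\log n+eF)$ for every fixed $r$. Thus the product $eF$ is unavoidable.
- For any fixed function, the asymptotic price of a false label lies between $1/(1-\varepsilon)$ and $2/(1-\varepsilon)$. Here $\varepsilon$ is the error of its best uniform approximation of degree $r$. The same quantity governs attribute efficiency without noise.
- Tracking can cost much more per edit than revision. For majority of $e$ literals and $r=1$, one edit of a known theory costs $\Theta(\log n)$, while edits spread evenly over the literals cost $\Theta(e\log n)$ each.
- With $r=k+1$, the same rule tracks $k$-projective DNFs under noise, at the optimal price per false label for formulas of a given size.

The model includes networks of any depth with a narrow first hidden layer. It does not include the two-level networks of [13, 14] for $k\ge1$, which form a separate sum for every projection and so exceed the bandwidth.

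The closest earlier characterizations concern other restrictions on the learner. They are Feldman's for correlational statistical queries [4] and Daniely and Feldman's for non-interactive private learning [3]. Both identify learnability with a large margin, up to polynomial factors. Winnow over monomials is analyzed in [7], and online learning with the features split among processors is studied in [6].

Section 2 gives the definitions. Section 3 contains the algorithm, the matching lower bound and the consequences. Section 4 discusses the origins of the techniques and some open problems.

## 2 Preliminaries

Boolean vectors are written in bold face. Labels are $\pm1$, with $+1$ for true. Throughout, $r\ge1$ is fixed, and all unspecified constants may depend on $r$.

A *theory* is an expression $g(\ell_1,\dots,\ell_s)$, where $g:\{0,1\}^s\to\{\pm1\}$ is arbitrary and each *leaf* $\ell_j$ is a constant or a literal over $x_1,\dots,x_n$. An *edit* replaces one leaf by a constant or a literal. This covers deleting a literal, and also adding one in place of a constant leaf. We assume $n\ge16$ and $s\le n/2$.

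A problem consists of:

- an initial theory $\varphi_0$;
- a set $E$ of $e\ge1$ leaves that may be edited, with integer budgets $Z_j\ge1$ for $j\in E$;
- an integer $F\ge0$.

Put $Z_A=\sum_{j\in A}Z_j$ and $Z=Z_E$. In trial $t$ the learner receives $\mathbf x_t$, predicts $\hat y_t$, and receives $y_t$. It makes a *mistake* if $\hat y_t\ne y_t$.

A run $(\mathbf x_t,y_t)_t$ is *legal* if it can be explained as follows. The target starts as $\varphi_0$, and edits may be made before any trial. Leaf $j\in E$ is edited at most $Z_j$ times, and no other leaf is edited. At most $F$ labels are *false*, that is, different from the value of the current target. Revision corresponds to $Z_j=1$, and tracking to larger budgets. Learning from scratch is the case where $E$ contains all leaves.

Fixing the leaves outside $E$ to their values on $\mathbf x$ turns $g$ into a function $\kappa_E(\mathbf x):\{0,1\}^E\to\{\pm1\}$, called the *context* of $\mathbf x$. Let $U$ be the range of $\kappa_E$. If $\mathbf z$ lists the current values of the leaves in $E$, then the correct label in context $u$ is $u(\mathbf z)$. We assume that some $u\in U$ is non-constant, since otherwise edits have no effect. If $E$ contains all leaves, then $U=\{g\}$.

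A *$k$-projective DNF* ($k$-PDNF) is a formula $\varphi=\bigvee_i\rho_ic_i$ with $\rho_i\varphi\equiv\rho_ic_i$ for all $i$. Each *projection* $\rho_i$ is a conjunction of $k$ literals, and each *subterm* $c_i$ is a conjunction. Its *size* is the number of projections plus the number of literals in subterms.

A *local learner of order $r$ and bandwidth $b$* has a finite set of synapses, each wired to at most $r$ variables. A synapse knows the present and past values of its variables. It also knows all public information: a shared random string, the past labels, and the results of all earlier aggregations.

In an *aggregation*, an associative and commutative operation on $\beta$-bit strings is chosen from the public information. Every synapse contributes a string, and the combined result becomes public. The values of $\beta$ in one trial sum to at most $b$. The prediction is a function of the public information.

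For example, Winnow and the Perceptron over conjunctions of at most $r$ literals are local learners when their sums are formed in $b$-bit fixed-point arithmetic. A network trained by backpropagation, with $h$ first-layer sums of $\beta$ bits each, has order 1 and bandwidth $h\beta$. Greedy methods are also covered: each synapse stores its whole history, and a maximum selects the best feature.

We now define $\Lambda$. For $\alpha,\beta\ge0$ let
$$\Delta(\alpha,\beta)=\frac{(\alpha-\beta)^2}{\alpha+\beta},\qquad \Delta(0,0)=0 .$$
This function is continuous, homogeneous of degree one, and at most $|\alpha-\beta|$. By Cauchy–Schwarz it is subadditive. Since $\sqrt{L(\alpha+\beta)}\le(\alpha+\beta)/3+3L/4$,
$$\Delta(\alpha,\beta)\le L\quad\Longrightarrow\quad \alpha\le2\beta+2L. \tag{1}$$

A *table* is a nonnegative measure $\mu$ on triples $(u,\mathbf z,y)\in U\times\{0,1\}^E\times\{\pm1\}$. Its total mass is $|\mu|$, and $\mathrm{false}(\mu)$ is the mass of the triples with $y\ne u(\mathbf z)$. It is *balanced* if the two labels have equal mass in every context. For $A\subseteq E$ put
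$$D_A(\mu)=\sum_{u\in U}\ \sum_{\mathbf a\in\{0,1\}^A}\Delta\big(\mu(u,\mathbf z_A=\mathbf a,+1),\ \mu(u,\mathbf z_A=\mathbf a,-1)\big).$$
This measures how much the context and the leaves in $A$ reveal about the label. Subadditivity gives $D_\emptyset\le D_A$ and $D_A(\mu+\mu')\le D_A(\mu)+D_A(\mu')$.

Call $\mu$ *feasible for* $(F,L)$ if it is balanced, $\mathrm{false}(\mu)\le F$, and $D_A(\mu)\le Z_AL$ whenever $1\le|A|\le r$. Define
$$\Lambda_r(F,L)=\sup\{|\mu| : \mu\text{ is feasible for }(F,L)\}. \tag{2}$$
By compactness, the supremum is attained when finite. The function $\Lambda_r$ is monotone and homogeneous of degree one in $(F,L)$. Moreover $\Lambda_r(F,L)\ge L$: in a non-constant context, put mass $L/2$ on one correctly labeled point of each sign.

We use two results on public-coin blackboard communication with error $1/3$.

**(D1)** (Bar-Yossef, Jayram, Kumar and Sivakumar [2].) Each of $m\ge2$ players holds one column of an $N\times m$ Boolean matrix. Either every row has at most one 1, or one row is all ones and every other row has at most one 1. Deciding which requires $\Omega(N/m^2)$ bits.

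**(D2)** (Sherstov [12].) Each of $r+1$ players sees all columns of a $K\times(r+1)$ Boolean matrix except their own. Deciding whether some row is all ones requires $\Omega((K/4^{r+1})^{1/4})$ bits.

In (D2), $\Omega(K^{1/5})$ bits are needed even under the promise that at most one row is all ones. To see this, keep each row with probability $2^{-i}$ and set the others to zero, for each $i\le\lceil\log_2K\rceil+1$. This creates no all-ones row. If there was one, then for some $i$ exactly one survives with constant probability. Hence $O(\log^2K)$ runs of a protocol for the promise problem solve the general problem.

## 3 Algorithm and analysis

Section 3.1 describes the algorithm. Section 3.2 proves its mistake bound and the matching lower bound, and Section 3.3 evaluates them.

### 3.1 Algorithm Balance

Algorithm Balance (Algorithm 1) chooses its predictions so that no synapse can guess the labels of the trials in which it errs. It uses a list $\mathcal K$ of maps, each depending only on the leaves of $\varphi_0$. These are the candidates for $\kappa_E$.

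There is one synapse for every pair $(\kappa,S)$, where $\kappa\in\mathcal K$ and $S$ is a set of at most $r$ variables, possibly empty. Their number $G$ satisfies $n\le G\le|\mathcal K|(n+1)^r$. The *cell* of $\mathbf x$ at this synapse is $(\kappa(\mathbf x),\mathbf x_S)$.

A synapse keeps a number of *accounts*. An account has a weight $w$, initially 1, and two counters $N^+,N^-$ for each cell, initially 0.

**Algorithm 1** Balance$(r,\mathcal K)$

1. Open one account at every synapse.
2. **For** each trial, with instance $\mathbf x$:
   1. Make public the values of the leaves of $\varphi_0$ needed to evaluate $\mathcal K$.
   2. Every account computes $\lambda=(N^+-N^-)/(N^++N^-+2)$ from its counters for the cell of $\mathbf x$.
   3. Every synapse votes the sum of $w\lambda$ over its accounts, rounded to the nearest multiple of $1/G$.
   4. Predict $+1$ if the sum of the votes is nonnegative, and $-1$ otherwise.
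   5. **If** the label $y$ differs from the prediction, every account sets $w:=w(1+y\lambda)$ and increments $N^y$ for the cell of $\mathbf x$. Then every synapse opens a new account.

The *standard list* consists of a constant map and all $\kappa_{E'}$ with $(s+1)^{|E'|}<n$. It has at most $n$ members, and it contains $\kappa_E$ if $(s+1)^e<n$. If $E$ contains all leaves, the constant map alone serves as $\kappa_E$, and the algorithm need not even know $g$. It never needs $F$ or the budgets.

With the standard list and an efficiently computable $g$, a trial takes time polynomial in $n$ and the number $M$ of mistakes so far. The proof of Lemma 2 bounds the total weight by $2G(M+1)$. So, as long as $M$ is polynomial in $n$, the bandwidth is $s+O(\log n)$. With only the constant map it is $O(\log n)$.

### 3.2 The optimal mistake bound

Put $\gamma(Z)=1$ if $r=1$, and $\gamma(Z)=\ln(2Z)$ if $r\ge2$.

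**Theorem 1** *There is a constant $C$, depending only on $r$, such that the following hold for every problem. Let $\Lambda=\Lambda_r(F,\ln n)$.*

*(a) Suppose that $\kappa_E\in\mathcal K$, $|\mathcal K|\le n$ and $\Lambda^{|U|}\le n$. Then Balance makes at most $C\Lambda$ mistakes on every legal run.*

*(b) Let $T\le\Lambda/(8r)$ be a positive integer with $(2bZT)^{C\gamma(Z)}\le n$. Then every local learner of order $r$ and bandwidth $b\ge1$ makes at least $T/4$ expected mistakes on some legal run of $T$ trials. The learner may be randomized and may be designed for this particular problem.*

When the conditions hold with $T=\lfloor\Lambda/(8r)\rfloor$ and $b$ is at least the bandwidth of Balance, the optimal mistake bound is therefore $\Theta(\Lambda)$.

The proof uses four lemmas. Lemmas 2 and 3 turn the mistakes of Balance into a feasible table. Lemmas 4 and 5 turn a feasible table into a hard run for any local learner. We prove these first and then return to the theorem.

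**Lemma 2** *Consider any run on which Balance makes $M$ mistakes, any interval of its trials, and any synapse $(\kappa,S)$, where $\kappa$ takes $v$ values. Let $N_c^y$ count the mistakes in the interval with cell $c$ and label $y$. Then*
$$\sum_c\Delta(N_c^+,N_c^-)\le L_M:=2\ln\big(2G(M+1)\big)+2^{r+1}v\ln(M+1).$$

**Proof:** All weights are positive. In a mistaken trial, $y$ times the sum of the votes is at most 0. The total rounding error is at most 1, so $y\sum w\lambda\le1$, where the sum is over all accounts. Thus the update adds at most 1 to the total weight, and the new accounts add $G$. No weight ever exceeds $2G(M+1)$.

Take the last account opened at $(\kappa,S)$ before the interval. At the end of the interval its counters are the numbers $N_c^y$. Each update multiplies its weight by $2(N^y+1)/(N^++N^-+2)$. With $N_c=N_c^++N_c^-$, its weight is therefore
$$\prod_c\frac{2^{N_c}}{(N_c+1)\binom{N_c}{N_c^+}}\ \ge\ \prod_c\frac{\exp\big(\Delta(N_c^+,N_c^-)/2\big)}{M+1}.$$
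The inequality is Hoeffding's bound for a fair coin. There are at most $2^rv$ cells, and taking logarithms proves the lemma. □

**Lemma 3** *For every table $\mu$ there is a balanced table $\mu'\le\mu$ with $D_A(\mu')\le12D_A(\mu)$ for all $A$, and*
$$|\mu|-|\mu'|=\sum_u|\mu(u,+1)-\mu(u,-1)|\le\sqrt{|\mu|\,D_\emptyset(\mu)}.$$

**Proof:** In a context of positive mass, let the two labels have masses $p\ge q$. Multiply the entries of the heavier label by $\theta=q/p$. This gives the displayed equality, and the inequality is Cauchy–Schwarz.

Fix a context. If $\theta\ge1/2$, then
$$\Delta(\theta\alpha,\beta)\le\frac{2(\alpha-\beta)^2+2(1-\theta)^2\alpha^2}{(\alpha+\beta)/2}\le4\Delta(\alpha,\beta)+4(1-\theta)^2\alpha .$$
Summed over the values of $\mathbf z_A$, the last terms give $4(p-q)^2/p\le8\Delta(p,q)$.

If $\theta<1/2$, the context contributes to $D_A(\mu')$ at most its mass, which is $2q\le\frac23(p+q)\le6\Delta(p,q)$.

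Hence $D_A(\mu')\le4D_A(\mu)+8D_\emptyset(\mu)\le12D_A(\mu)$. □

For the lower bound, consider a *local protocol* on an $N\times m$ Boolean matrix. It is defined like a local learner, except that each synapse reads at most $r$ entries of the matrix and the output is to accept or reject. Its *cost* bounds the total length of its aggregates. Call a matrix *light* if every row has at most $r$ ones, and *full* if some row is all ones.

**Lemma 4** *There is a constant $C_1$ such that the following holds for $B\ge1$, $0<\delta\le1/2$ and $N\ge(2mB/\delta)^{C_1\gamma(m)}$. For every local protocol of cost $B$ there are a light matrix $X^0$ and a full matrix $X^1$ with*
$$\Pr[\text{accept }X^0]-\Pr[\text{accept }X^1]\le\delta .$$

**Proof:** If $m\le r$, a full matrix is light. So let $m>r$, and suppose that the difference always exceeds $\delta$.

If $r=1$, the player holding a column can combine the contributions of the synapses that read that column. Thus $m$ players simulate the protocol with $mB$ bits. Repeating it $O(\delta^{-2})$ times solves the problem in (D1). This is a contradiction for large $C_1$.

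For $r\ge2$ we pass from light matrices to full ones in small steps. Build a tree whose nodes $v$ carry nonempty sets $S_v$ of columns. The root carries all columns. If $|S_v|\le r$, then $v$ is terminal. Otherwise split $S_v$ into $r+1$ parts whose sizes differ by at most one. Give $v$ one child for each union of a nonempty proper subfamily of these parts.

A child's set has size at most $(1-1/(2r+2))|S_v|$. So the depth is $d\le(2r+2)\ln m$, and the number of nodes is $H\le2^{(r+1)(d+1)}=(2m)^{O(1)}$. For a large constant $C_2$ put
$$\xi=\delta/H,\qquad K=\lceil(C_2B/\xi^2)^5\rceil,\qquad q=\lceil4K/\xi\rceil .$$
For large $C_1$ we have $N\ge(H+K)q^d$.

For each node $v$ of depth $h$, independently draw $c_v$ uniformly from $\{1,\dots,q^h\}$. For a set $V$ of nodes, form a random matrix $X(V)$ as follows. Take $c_v$ copies of the indicator row of $S_v$ for every $v\in V$, pad with zero rows to $N$ rows, and permute the rows uniformly. Let $p(V)$ be the probability that $X(V)$ is accepted.

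The set of terminal nodes gives light matrices, and the set of all nodes gives full ones. Add the other nodes to the terminal ones one at a time, children before parents. At some step we have
$$p(V)-p(V\cup\{v\})>\xi ,$$
where $V$ contains all children of $v$ but not $v$ itself. Let $h$ be the depth of $v$.

Now let $Y$ be a $K\times(r+1)$ matrix with at most one all-ones row. Identify its columns with the parts of $S_v$. Expand each row to length $m$ by copying each entry across its part and putting zeros outside $S_v$. Take $c_v$ copies of each expanded row, together with the nonzero rows of $X(V)$. Pad and permute as before.

A row of $Y$ that is neither zero nor all ones expands to the indicator row of a child of $v$. Such rows merely shift the children's counts, by at most $Kc_v\le Kq^h$ in total. Those counts are uniform on ranges of length $q^{h+1}$. The shifts therefore change the distribution by at most $K/q\le\xi/4$ in total variation.

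Consequently the new matrix is within $\xi/4$ of $X(V)$ if $Y$ has no all-ones row, and within $\xi/4$ of $X(V\cup\{v\})$ if it has one. The acceptance probabilities in the two cases are separated by a gap of $\xi/2$.

Given the public randomness, every entry of the new matrix is a constant or an entry of $Y$. A synapse reads at most $r$ entries, so it misses one of the $r+1$ columns of $Y$. The player who cannot see that column can therefore simulate it. The players run the protocol with $(r+1)B$ bits, and $O(\xi^{-2})$ repetitions solve the promise version of (D2). For large $C_2$ this contradicts the bound $\Omega(K^{1/5})$. □

**Lemma 5** *There is a constant $C_3$ such that the following holds. Let $P$ be a balanced table of mass 1, and let $T$ be a positive integer with*
$$T\,D_A(P)\le \frac{Z_A\ln n}{8r}\qquad(1\le|A|\le r).$$
*Let $0<\delta\le1/2$ and $n\ge(2bZT/\delta)^{C_3\gamma(Z)}$. Let $p_F$ be the probability that $T$ independent draws from $P$ contain more than $F$ false labels. Then every local learner of order $r$ and bandwidth $b\ge 1$ makes at least $(1/2-3\delta-p_F)T$ expected mistakes on some legal run of $T$ trials.*

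**Proof:** For each $j\in E$, cut $\{1,\dots,T\}$ into $\min(Z_j,T)$ intervals of length at most $\lceil T/Z_j\rceil$. Call these the *pieces* of leaf $j$. There are $m\le Z$ pieces in all. For a set $I$ of pieces, let $A_t(I)$ be the set of leaves that have a piece in $I$ containing $t$. If $|I|\le r$, then
$$\sum_{t=1}^TD_{A_t(I)}(P)\le r+\tfrac14\ln n. \tag{3}$$
Indeed, the pieces in $I$ with $Z_j\ge T$ cover at most $r$ trials, and each of these contributes at most 1. In the other trials we use the hypothesis and $D_\emptyset(P)=0$. Every remaining piece has length at most $2T/Z_j$, so it accounts for at most $(\ln n)/(4r)$.

Put $N=\lceil(2ZbT/\delta)^{C_1\gamma(Z)}\rceil$. We turn the learner into a local protocol on $N\times m$ matrices $X$, whose columns are indexed by the pieces. All random choices below are public.

Draw pairs $(u_t,y_t)$, $t\le T$, independently from the marginal of $P$. In trial $t$, give the variables of $\varphi_0$ a fixed assignment with context $u_t$, depending only on $u_t$. From the other variables form $R=\lfloor n/(2m)\rfloor\ge n/(4Z)$ disjoint *blocks*, each with one variable per piece. Any remaining variables are 0.

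The *history* of a block is the $m\times T$ array of its values. For a set $I$ of pieces, define a distribution $\Pi_I$ on histories as follows. Draw $\mathbf z_t$ from $P(\cdot\mid u_t,y_t)$, independently for each $t$. The variable of a piece in $I$ that belongs to leaf $j$ takes the value $z_{t,j}$ during that piece. All other entries are 0.

Define $Q_I$ in the same way, using $P(\cdot\mid u_t)$ instead. Let $Q$ be the average of the $\tau\le(Z+1)^r$ distributions $Q_I$ with $|I|\le r$. Note that $Q$ does not depend on the labels.

First give all blocks independent histories from $Q$. Then, for $i=1,\dots,N$, choose a uniformly random block and overwrite its history with a draw from $\Pi_{I_i}$, where $I_i$ is the support of row $i$ of $X$. To make this draw, draw a history for the set of all pieces, and multiply the values of the variable of each piece $p$ by $X_{i,p}$.

Every variable now depends on at most one entry of $X$. Run the learner, and accept if it errs in a uniformly chosen trial. This is a local protocol of cost $bT$.

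*Suppose that $X$ is light.* Without the overwriting, the labels would be independent fair signs given all the instances, because $P$ is balanced. The acceptance probability would then be exactly $1/2$. We bound the effect of overwriting.

For each $A\subseteq E$, balance gives
$$\mathbb E_{(u,y)}\sum_{\mathbf a}\frac{P(\mathbf z_A=\mathbf a\mid u,y)^2}{P(\mathbf z_A=\mathbf a\mid u)}=\sum_{u,\mathbf a}\frac{2(\alpha^2+\beta^2)}{\alpha+\beta}=1+D_A(P).$$
Here $\alpha,\beta$ are the masses of $(u,\mathbf z_A=\mathbf a,\pm1)$, and terms of zero mass are omitted. Let $|I|\le r$. Using $Q\ge Q_I/\tau$, independence of the trials, and (3), we get
$$\mathbb E\sum_{\omega}\frac{\Pi_I(\omega)^2}{Q(\omega)}\le\tau\prod_t\big(1+D_{A_t(I)}(P)\big)\le\tau\exp(r)\,n^{1/4}. \tag{4}$$
The sum is over histories $\omega$, and the expectation is over the pairs $(u_t,y_t)$.

Fix these pairs. Overwriting one random block in a sample from $Q^R$ gives a distribution whose density with respect to $Q^R$ is $R^{-1}\sum_{l\le R}\Pi_I(\omega_l)/Q(\omega_l)$. This density has mean 1 and variance at most $R^{-1}\sum_\omega\Pi_I(\omega)^2/Q(\omega)$. The total variation distance from $Q^R$ is at most the square root of the variance.

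Applying the same random operation to two distributions does not increase their distance. So the distance after $N$ overwritings is at most the sum of the $N$ individual distances. By (4) and Jensen's inequality, its expectation is at most
$$N\sqrt{\tau\exp(r)\,n^{1/4}/R}\ \le\ N\sqrt{4Z\tau\exp(r)}\ n^{-3/8}\ \le\ \delta$$
for large $C_3$. Thus a light matrix is accepted with probability at least $1/2-\delta$.

*Suppose that $X$ is full,* and fix an all-ones row. The history written for this row is later overwritten with probability at most $N/R\le\delta$. Its triples $(u_t,\mathbf z_t,y_t)$ are independent draws from $P$.

If the history survives, edit each leaf $j$ at the start of each of its pieces, replacing it by that piece's variable in this block. This respects the budgets, and the target's value in trial $t$ is $u_t(\mathbf z_t)$. The run is therefore legal with probability at least $1-\delta-p_F$.

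Let $M^*$ be the learner's largest expected number of mistakes on a legal run of $T$ trials. The run is generated independently of the learner's coins, so a full matrix is accepted with probability at most $M^*/T+\delta+p_F$. Lemma 4 now gives
$$(1/2-\delta)-(M^*/T+\delta+p_F)\le\delta .\qquad □$$

**Proof of Theorem 1:** (a) Stop a legal run at the $M$th mistake of Balance. Let $\mu$ count the triples $(\kappa_E(\mathbf x_t),\mathbf z_t,y_t)$ of the mistaken trials, where $\mathbf z_t$ lists the current values of the leaves in $E$. Then $|\mu|=M$ and $\mathrm{false}(\mu)\le F$. Take $L_M$ from Lemma 2 with $v=|U|$.

The synapse $(\kappa_E,\emptyset)$ shows that $D_\emptyset(\mu)\le L_M$. Now let $1\le|A|\le r$. The run splits into at most $Z_A+1\le2Z_A$ intervals in which no leaf of $A$ changes. In each of them, $\mathbf z_A$ is a function of a fixed set $S$ of at most $r$ variables. Lemma 2 and subadditivity give $D_A(\mu)\le2Z_AL_M$.

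Lemma 3 yields a table that is feasible for $(F,24L_M)$ and has mass at least $M-\sqrt{ML_M}\ge(M-L_M)/2$. Since $L_M\ge\ln n$ and $\Lambda\ge\ln n$, homogeneity gives
$$M\le2\Lambda_r(F,24L_M)+L_M\le49\,\frac{L_M}{\ln n}\,\Lambda .$$

Suppose that the number of mistakes reaches $M=\lceil C\Lambda\rceil$. As $\ln\Lambda\ge1$, we have $\ln(M+1)\le(1+\ln(C+2))\ln\Lambda$. The assumptions $|\mathcal K|\le n$ and $|U|\ln\Lambda\le\ln n$ then give $L_M=O(\ln(C+2)\ln n)$. Hence $C=O(\ln(C+2))$, which is false for large $C$.

(b) Scale down a feasible table to mass $8rT$, and let $P$ be its normalization to mass 1. Then $P$ satisfies the hypothesis of Lemma 5. Also $T\cdot\mathrm{false}(P)\le F/8$, so $p_F\le1/8$ by Markov's inequality. Apply the lemma with $\delta=1/24$. Its condition on $n$ holds if $C\ge6C_3$. □

### 3.3 Evaluating the bound

In the next two corollaries $E$ contains all leaves, so $U=\{g\}$. Let $\varepsilon_r(g)$ be the least value of $\max_{\mathbf z}|g(\mathbf z)-f(\mathbf z)|$ over real polynomials $f$ of degree at most $r$. Put
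$$\pi_r(g)=\frac1{1-\varepsilon_r(g)} .$$
This is finite exactly when $g$ is the sign of a polynomial of degree at most $r$.

**Corollary 6** *Let $\pi=\pi_r(g)$ and $L>0$. If $\pi=\infty$, then $\Lambda_r(F,L)=\infty$. Otherwise*
$$\max\{2\pi F,\ \pi L/12\}\le\Lambda_r(F,L)\le4\pi F+4(2e+1)^{2r}\pi^2ZL .$$
*Moreover, fix the budgets and a function $g$ with $\pi<\infty$. Let $n\to\infty$ with $b,F=n^{o(1)}$ and $F/\ln n\to\infty$. Then Balance makes at most $(2\pi+o(1))F$ mistakes. Every local learner of order $r$ and bandwidth $b$ makes at least $(\pi-o(1))F$ expected mistakes on some legal run.*

**Proof:** Write $\varepsilon=\varepsilon_r(g)$. If $\varepsilon>0$, linear programming duality gives a function $\psi$ with $\sum|\psi|=1$ and $\sum\psi g=\varepsilon$ that is orthogonal to all polynomials of degree at most $r$. Let $P$ put mass $|\psi(\mathbf z)|$ on $\mathbf z$ with label $\operatorname{sign}\psi(\mathbf z)$. If $\varepsilon=0$, let $P$ give a single point both labels, with mass $1/2$ each.

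In both cases $D_A(P)=0$ for $|A|\le r$, so $P$ is balanced. Its false mass is $\nu=(1-\varepsilon)/2$. If $\pi=\infty$, every multiple of $P$ is feasible. Otherwise $\nu=1/(2\pi)$, and $2\pi F\cdot P$ is feasible.

For the bound $\pi L/12$ we may assume $\pi\ge2$, since $\Lambda_r\ge L$. Deleting the false entries of $P$ leaves a table with $D_A\le\nu$ for $|A|\le r$ and label imbalance at most $\nu$. Lemma 3 gives a balanced table of mass at least $1-2\nu\ge1/2$ with $D_A\le6/\pi$. Multiply it by $\pi L/6$.

For the upper bound, take an optimal multilinear $f$. Since $|f|\le2$ on the cube, a coefficient of degree $i$ has absolute value at most $2^{i+1}$. These absolute values sum to at most $W=2(2e+1)^r$. We have $yf(\mathbf z)\ge1-\varepsilon$ when $y$ is correct, and $yf(\mathbf z)\ge-1-\varepsilon$ always.

Let $\mu$ have false mass at most $F$, and let $D_A(\mu)\le D$ for all $|A|\le r$. Each monomial of $f$ is the indicator of one value of some $\mathbf z_A$. Therefore
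$$(1-\varepsilon)|\mu|-2F\le\sum_{\mathbf z,y}\mu(\mathbf z,y)\,yf(\mathbf z)\le W\sqrt{|\mu|D}. \tag{5}$$
Taking $D=ZL$ gives $|\mu|\le4\pi F+\pi^2W^2ZL$.

In the asymptotic setting, Theorem 1(a) shows that Balance makes $M=O(F)$ mistakes, so $L_M=O(\ln n)$. Apply (5) to the table of its mistakes, with $D=2ZL_M$. This gives $M\le2\pi F+o(F)$.

For the lower bound, fix $\delta$ and apply Lemma 5 to $P$ with $T=\lfloor2\pi(1-\delta)F\rfloor$. Chebyshev's inequality gives $p_F\to0$. Then let $\delta\to0$. □

**Corollary 7** *If $g$ is the disjunction or the conjunction of $e$ leaves, then $\pi_1(g)=e$ and*
$$\max\{ZL,\ eF/r^2\}\le\Lambda_r(F,L)\le4ZL+(4e+2)F .$$
*If $g$ is the majority of $e$ leaves, $e$ is odd and $\sigma=\sum_j\sqrt{Z_j}$, then*
$$\max\{\sigma^2L,\ (e+1)F\}\le\Lambda_1(F,L)\le\sigma^2L+2(e+1)F .$$

**Proof:** Negating leaves and labels reduces conjunctions to disjunctions. In a feasible table for the disjunction, the negative mass with $z_j=1$ is at most $F$. By (1), the positive mass with $z_j=1$ is at most $2F+2Z_jL$. The total positive mass is thus $|\mu|/2\le F+2eF+2ZL$.

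Conversely, put positive mass $Z_jL/2$ on the $j$th unit vector and negative mass $ZL/2$ on the zero vector. Since $\Delta(\alpha,\beta)\le|\alpha-\beta|$, we have $D_A\le Z_AL$. So this table of mass $ZL$ is feasible.

Let $\pi=\pi_r(g)$. Symmetrizing an optimal approximation gives a univariate polynomial $p$ of degree at most $r$ with
$$p(0)\le-1/\pi,\qquad p(1)\ge1/\pi,\qquad |p(i)|\le2-1/\pi\quad(i=0,\dots,e).$$
We use the following form of Markov's inequality from [10]. If the values of $p$ at $0,\dots,e$ lie in an interval of length $h$, and $|p'|\ge a$ somewhere in $[0,e]$, then $(\deg p)^2\ge ae/(a+h)$. Here it gives $2\pi\ge e/r^2$, and Corollary 6 gives the bound $eF/r^2$.

If $r=1$, then $p(e)\ge(2e-1)/\pi$, which forces $\pi\ge e$. The approximation $(2\sum_jz_j-1)/e$ shows equality.

For majority, let $f=\sum_j(2z_j-1)$, so that $1\le gf\le e$. By Cauchy–Schwarz, a feasible table satisfies
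$$|\mu|-(e+1)F\le\sum\mu(\mathbf z,y)\,yf(\mathbf z)\le\sum_j\sqrt{|\mu|D_{\{j\}}(\mu)}\le\sigma\sqrt{|\mu|L}.$$
This proves the upper bound.

For the lower bound, draw $y$ uniformly and draw $j$ with probability $\sqrt{Z_j}/\sigma$. Set $z_j=1$ exactly if $y=+1$. Set a uniformly random half of the other coordinates to 1 and the rest to 0. This table is balanced, has no false mass, and has $D_{\{j\}}=Z_j/\sigma^2$. Multiply it by $\sigma^2L$.

Finally, a symmetrized optimal linear approximation of majority has slope at least $2/\pi_1$ and value at least $1/\pi_1$ at $(e+1)/2$. Hence $e/\pi_1\le p(e)\le2-1/\pi_1$. So $2\pi_1\ge e+1$, and Corollary 6 applies. □

For disjunctions and $r=1$, the lower bound in Corollary 6 is $e$ mistakes per false label. The randomized algorithm of [1] pays asymptotically one mistake per attribute error, and a false label amounts to at most $e$ attribute errors. Thus no local learner of order 1 and bandwidth $n^{o(1)}$ improves even its leading constant.

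Majority separates revision from tracking. For a single edit of a known theory and $F=0$, a feasible table has mass only in non-constant contexts. There the edited leaf determines the label, so $\Lambda=\ln n$. If instead all $e$ leaves of a majority have equal budgets, then $\sigma^2=eZ$, and at order 1 each edit costs $\Theta(e\ln n)$.

**Corollary 8** *Fix $k\ge1$.*

*(a) Suppose the target is at all times a $k$-PDNF of size at most $s\ge1$, and changes by insertions and deletions of projections and subterm literals. Let $Y\ge1$ bound its initial size plus the number of insertions. With $F$ false labels, Balance of order $k+1$, using only the constant map, makes $O(Y\ln(nY)+sF)$ mistakes.*

*(b) Let $Z\ge e$. There is a problem with $Z$ edits in which every target is a $k$-PDNF of size at most $e+1$, and $\Lambda_r(F,\ln n)\ge\max\{Z\ln n,\ eF/r^2\}$ for every $r$. In the range of Theorem 1(b), local learners therefore need $\Omega(Z\ln n+eF)$ mistakes.*

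**Proof:** (a) The formula consists of two kinds of *items*. A projection $\rho$ has the event $\rho(\mathbf x)=1$. A literal $\ell$ in its subterm has the event that $\rho(\mathbf x)=1$ and $\ell(\mathbf x)=0$. Deleting a projection deletes its subterm, and a reinserted item counts as new. So there are at most $Y$ items, each alive during an interval, and at most $s$ are alive at once.

For each item, let $N^\pm$ count the mistakes with label $\pm1$ during its life in which its event occurs. Each event is impossible or is a cell of a synapse. Lemma 2 and (1) give $N^\pm\le2N^\mp+2L_M$.

By projectivity, the event of a literal item makes the target false. So the counts $N^+$ of literal items sum to at most $sF$. Their counts $N^-$ then sum to at most $2sF+2YL_M$.

If a projection is true and the target is false, the event of one of its literal items occurs. So the counts $N^-$ of projections sum to at most $3sF+2YL_M$. Their counts $N^+$ then sum to at most $6sF+6YL_M$.

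Every correctly labeled positive instance satisfies a projection. Thus the number of mistakes with positive label is $M^+\le F+6sF+6YL_M$. The synapse with $S=\emptyset$ gives $M^-\le2M^++2L_M$. Therefore $M=O(Y\ln(n(M+1))+sF)$. The claim follows from the inequality $a\ln(M+1)\le a\ln(2a)+(M+1)/2$, valid for all $a>0$.

(b) Take $\rho\wedge\ell_1\wedge\dots\wedge\ell_e$ with a fixed projection $\rho$. The editable leaves $\ell_j$ are initially 1. One context is the conjunction of these leaves, so the lower bound of Corollary 7 applies. □

The order $k+1$ is necessary. Parity of $k+1$ variables is a $k$-PDNF, and it is orthogonal to every polynomial of degree at most $k$. Hence $\pi_k=\infty$. By Theorem 1(b), local learners of order $k$ and bandwidth $n^{o(1)}$ make $n^{\Omega(1)}$ mistakes on it, even without noise.

## 4 Concluding remarks and open problems

When the number of variables is large, the single program (2) determines the cost of revision, tracking and false labels for low-bandwidth local learners. The two bounds meet because the mistakes of Balance form a table on which every such learner can be made to fail.

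Several ingredients come from earlier work. Predicting so that a family of bettors cannot gain is the idea of defensive forecasting [17], and is close to Spencer's balancing games [15]. The bets are Laplace's rule of succession. Adding fresh weight to follow a changing target is standard in tracking [1, 5]. Using dual polynomials as hard distributions is standard in complexity theory. Rashtchian, Woodruff, Ye and Zhu [11] embed disjointness into planted statistical problems, and Lemma 5 is a reduction of that kind. The additional steps here are hiding up to order $\log n$ information per synapse, which makes the logarithmic factor tight, and Lemma 4, which handles synapses reading several variables.

Some questions remain open. For $r\ge2$, can the factor $\ln(2Z)$ in the exponent of Theorem 1(b) be removed? Is there a similar characterization for revising very large theories, where the contexts and the possible locations of the edits are too numerous for Theorem 1(a)? Finally, the lower bound does not apply to networks with a separate sum for every projection, or to general polynomial-time algorithms. Can these remain attribute efficient for every $n$ while paying $o(e)$ mistakes per false label?
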